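\documentclass[11pt]{scrartcl}
\usepackage{mathtools,amssymb,amsthm,mathrsfs}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Proposition}{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DK}{\mathscr{D}_K}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\weakly}{\rightharpoonup}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\inte}{int}

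\begin{document}

\title{Splitting Modes with Invertible Neural Networks:\\ Sharp Lipschitz Rates for Discrepancy Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An invertible neural network that turns a Gaussian latent distribution into separated modes needs an inverse with a large Lipschitz constant.
The known rates concern Wasserstein, total variation or Kullback--Leibler errors, whereas these networks are often trained with kernel discrepancies.
We determine the rates for a class of analytic kernels that contains the inverse multiquadrics used in practice.
For regular bimodal targets in dimension at least two, the smallest Lipschitz constant that brings both the latent and the backward loss below $\eps$ is $\eps^{-\theta+o(1)}$.
Here, $\theta\in(0,1)$ is a mountain pass level for analytic continuation from one mode to the other, and it is the same for all Gaussian mixture latents.
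The latent loss alone forces only a growth of order $\log(1/\eps)$.
For a model target, we find the constant in this law exactly in dimension one and up to a universal factor in every dimension.
\end{abstract}

\section{Introduction}
Invertible neural networks (INNs) sample from the posterior of an inverse problem by sending a simple latent distribution through the inverse network \cite{Ard}.
If the posterior has separated modes, the latent distribution has to be torn apart, and the Lipschitz constant of the inverse explodes as the error tends to zero.
A qualitative statement of this kind is due to Cornish et al.~\cite{Cor}.
Hagemann and Neumayer \cite[Cor.~1]{HN} proved that a latent error $\eps$ in the Wasserstein distance $W_1$ forces a Lipschitz constant of order at least $\eps^{-1/(k+1)}$ in dimension $k$.
Gaussian isoperimetry yields bounds on the precision \cite{Tan} and on the total variation and Kullback--Leibler errors \cite{Sal}; see also \cite{Ver}, and \cite{Tam} for recent localized versions.
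In total variation, the resulting lower bound is of order $\eps^{-1}$.

However, the networks in \cite{Ard,HN} are trained with none of these distances.
They use a discrepancy $\DK$, also called MMD, with an analytic kernel $K$.
In \cite[Rem.~2]{HN}, the theory is transferred to this loss by noting that $\DK$ and $W_1$ induce the same topology on compact sets.
This gives no rate, and for smooth kernels no power of $\DK$ controls $W_1$ \cite{VG}.
We are not aware of any earlier rate for the explosion under discrepancy losses.

Our aim is to find the optimal rates.
As in \cite[Cor.~1]{HN}, we fix one target $\mu$, which plays the role of the posterior, and a latent distribution $\nu$ on $\R^k$.
A homeomorphism $T\colon\R^k\to\R^k$ is rated by
\begin{itemize}
\item the latent loss $L_z(T)=\DK(T_\#\mu,\nu)$;
\item the backward loss $L_x(T)=\DK({T^{-1}}_\#\nu,\mu)$.
\end{itemize}
Let $\ell_z(\eps)$, $\ell_x(\eps)$ and $\ell(\eps)$ be the infima of $\Lip(T^{-1})$ subject to $L_z\le\eps$, $L_x\le\eps$ and $L_x+L_z\le\eps$, respectively.

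Our main result, Theorems~\ref{thm:lower} and~\ref{thm:upper}, states that for regular bimodal targets and $k\ge2$
\[
\lim_{\eps\to0}\frac{\log\ell(\eps)}{\log(1/\eps)}=\lim_{\eps\to0}\frac{\log\ell_x(\eps)}{\log(1/\eps)}=\theta\in(0,1).
\]
The exponent depends only on the support of $\mu$ and on the smallest scale $\rho$ of the kernel.
For two long boxes at distance $\Delta$, it approaches $\frac2\pi\arctan\sinh\frac{\pi\Delta}{2\rho}$.
The reason for $\theta<1$ is the following.
A $\Lambda$-Lipschitz generator must leave a bridge of mass about $1/\Lambda$ between the modes.
Since an analytic kernel cannot localize, a small rearrangement of mass inside the modes hides this bridge up to an error of about $\Lambda^{-1/\theta}$.

For the latent loss, which is the one considered in \cite[Cor.~1]{HN}, no power law holds at all.
By Theorems~\ref{thm:gap} and~\ref{thm:lattice}, $\ell_z(\eps)$ has order $\log(1/\eps)$.
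For a model target, the constant is $\Delta/(\pi\rho)$ if $k=1$, and $\Delta/(k\rho)$ up to a universal factor in general.
As a consequence, the estimate $L_x\le\Lip(T^{-1})L_z$, which holds for $W_1$ \cite[Rem.~3]{HN}, fails for discrepancies by an exponential factor.

Several ingredients are borrowed.
The isoperimetric estimate for the bridge is the argument of \cite{Tan,Sal}.
It is classical that harmonic measure governs the stability of analytic continuation \cite{Tre}, and its duality with approximation is familiar from quantitative Runge theorems \cite{RS}.
The band-limited test function in Section~\ref{sec:latent} goes back to Logan and to Yudin, who used it to bound covering radii of lattices, see \cite{GIT}.
Our coordinatewise construction of measures near a lattice resembles the discrete Gaussian sampler in \cite{GPV}.

\paragraph{Outline}
Section~\ref{sec:pre} fixes the assumptions and collects standard tools.
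In Section~\ref{sec:maps}, we build the transport maps on which both of our constructions rest.
The exponent $\theta$ is the subject of Section~\ref{sec:full}, and the logarithmic law is proved in Section~\ref{sec:latent}.
Section~\ref{sec:concl} discusses what remains open.

\section{Preliminaries}\label{sec:pre}
We write $\|g\|_S=\sup_S|g|$, $[s]_0^1=\min\{1,\max\{0,s\}\}$ and $z_{<i}=(z_1,\dots,z_{i-1})$.
The volume of a set $E$ is $|E|$.
Constants $c,C>0$ may change from line to line.
They depend on the data fixed in a statement or proof, but never on the asymptotic parameters $\eps,\delta,h,\Lambda$ or on a test function.

\paragraph{Target Distributions}
A probability measure $\mu$ on $\R^k$ is \emph{bimodal} if its support is $S=Q\cup R$ with disjoint, nonempty, compact sets $Q,R$.
We set $\Delta=\dist(Q,R)$.
The model case is the uniform distribution $\mu_0$ on the union of
\[
Q_0=[0,q]\times[0,1]^{k-1}\quad\text{and}\quad R_0=[q+1,2]\times[0,1]^{k-1},\qquad q\in(0,1).
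\]
We call $\mu$ \emph{regular} if $\mu=A_\#\mu_0$ for a Lipschitz continuous $C^\infty$-diffeomorphism $A$ of $\R^k$.
Then $Q=A(Q_0)$ and $R=A(R_0)$.
Regularity is needed only for our constructions.

Recall the isotopy extension theorem \cite[Ch.~8]{Hir}: a smooth family of embeddings of finitely many disjoint boxes into an open set is induced by compactly supported diffeomorphisms of that set.
It shows, for instance, that every smooth positive density on two disjoint closed axis-parallel boxes is regular.
Indeed, we may assume that $Q$ lies to the left of $R$ in the first coordinate, and interpolate linearly between the identity and the Knothe--Rosenblatt maps $Q_0\to Q$ and $R_0\to R$.

\paragraph{Discrepancies}
We consider kernels $K(x,y)=\int e^{i\xi\cdot(x-y)}\kappa(\xi)\dx\xi$, where $\kappa$ is even and, for some $\rho>0$,
\begin{equation}\label{eq:kernel}
\int e^{a|\xi|}\kappa(\xi)\dx\xi<\infty\quad\text{for all }a<\rho,\qquad
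\inf_\xi e^{a|\xi|}\kappa(\xi)>0\quad\text{for all }a>\rho.
\end{equation}
For $(r^2+|x-y|^2)^{-\beta}$ with $\beta>0$, the density $\kappa$ is a multiple of $|\xi|^{\beta-k/2}K_{k/2-\beta}(r|\xi|)$, with a modified Bessel function, see \cite{Wen}.
Hence, every positive combination of finitely many such kernels satisfies \eqref{eq:kernel}, and $\rho$ is the smallest of the scales $r$.
The kernel in \cite[Sec.~4]{HN} has $\rho=0.05$.

For a finite complex measure $\alpha$ with Fourier transform $\hat\alpha(\xi)=\int e^{-i\xi\cdot x}\dx\alpha(x)$, put $\|\alpha\|_K^2=\int|\hat\alpha|^2\kappa$.
The \emph{discrepancy} is $\DK(\alpha,\alpha')=\|\alpha-\alpha'\|_K$.
Let $\HH$ be the Hilbert space of real functions $f(x)=\int e^{i\xi\cdot x}\phi(\xi)\dx\xi$ with $\|f\|_\HH^2=\int|\phi|^2/\kappa<\infty$.
For real $\alpha$, the number $\|\alpha\|_K$ is the norm of the functional $f\mapsto\int f\dx\alpha$ on $\HH$.
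Weak convergence of probability measures implies convergence in $\DK$ by dominated convergence.
The converse holds since $\HH$ is dense in $C_0(\R^k)$.

Let $\BB_a$ be the set of holomorphic functions $g$ with $|g|\le1$ on the tube $\{z\in\CC^k:|\operatorname{Im}z|<a\}$.
We need two properties of $\HH$.
\begin{itemize}
\item[(H1)] If $a<\rho/2$ and $\|f\|_\HH\le1$, then every partial derivative of $f$ extends to an element of $C\BB_a$, where $C$ depends on $a$ and the order. This follows from the Cauchy--Schwarz inequality.
\item[(H2)] If $a>\rho/2$ and $g\in\BB_a$ is real on $\R^k$, then $\|e^{-|x|^2}g\|_\HH\le C_a$. Indeed, a contour shift bounds the Fourier transform by $Ce^{-a'|\xi|}$ for $\rho/2<a'<a$.
\end{itemize}

\paragraph{Latent Distributions}
Throughout, $\nu=\sum_j\pi_j\mathcal N(m_j,\sigma^2I_k)$ is a fixed finite Gaussian mixture with density $p$.
This covers the standard normal distribution and the latent distributions proposed in \cite{HN}.
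Since $|\hat\nu(\xi-\zeta)|^2\le e^{-\sigma^2|\xi-\zeta|^2}\le C_ae^{a|\xi|}e^{-a|\zeta|}$, we have
\begin{equation}\label{eq:osc}
\|e^{i\zeta\cdot z}\nu\|_K\le C_ae^{-a|\zeta|/2}\qquad\text{for all }\zeta\in\R^k,\ 0<a<\rho.
\end{equation}
Let $g_\sigma$ be the density of $\mathcal N(0,\sigma^2)$.
The conditional density of $z_i$ given $z_{<i}$ is
\[
p_i(s|z_{<i})=\sum_j\pi_{j,i}(z_{<i})\,g_\sigma(s-m_{j,i}).
\]
The weights $\pi_{j,i}$ are a softmax of affine functions and hence Lipschitz continuous.
The map $F$ with $F_i(z)=\int_{-\infty}^{z_i}p_i(s|z_{<i})\dx s$ is a diffeomorphism from $\R^k$ onto $(0,1)^k$ that pushes $\nu$ to the uniform distribution $U$.
Translating the latent space changes neither losses nor Lipschitz constants, so we assume $F_1(0)=q$ when $\mu$ is regular.

\paragraph{Two Classical Inequalities}
Let $B$ be a ball and let $\chi\colon B\to[0,1]$ take each of the values $0$ and $1$ on a set of volume at least $v$.
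Then the $L^1$-Poincar\'e inequality gives
\begin{equation}\label{eq:poincare}
v\le C_B\Lip(\chi)\,|\{x\in B:0<\chi(x)<1\}|.
\end{equation}
Next, let $D\subset\CC$ be a strip or a disc and let $J\subset D$ be a finite union of real segments.
The \emph{harmonic measure} $\omega_J$ is the bounded function that is harmonic in $D\setminus J$ and has the values $1$ on $J$ and $0$ on $\partial D$.
The \emph{two-constants theorem} \cite[Sec.~4.3]{Ran} states that $|g(x)|\le\|g\|_J^{\omega_J(x)}$ for every holomorphic $g$ on $D$ with $|g|\le1$.
For the disc of radius $l$ and $J=[r,l)$, it holds $\omega_J(0)=1-\frac4\pi\arctan\sqrt{r/l}$.

\section{Building Transport Maps from Lattices}\label{sec:maps}
A map $P\colon\R^k\to\R^k$ is \emph{monotone triangular} if each $P_i$ depends only on $z_1,\dots,z_i$ and is nondecreasing in $z_i$.
It is \emph{strict at $z$} if each function $s\mapsto P_i(z_{<i},s)$ is strictly increasing near $z_i$.
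The first lemma allows us to work with such maps instead of homeomorphisms.

\begin{lemma}\label{lem:closure}
Let $G=A'\circ P\circ\Psi$, where $A',\Psi$ are Lipschitz homeomorphisms of $\R^k$ and $P$ is bounded, Lipschitz and monotone triangular.
For $\tau>0$, the map $G^\tau=A'\circ(P+\tau\,\id)\circ\Psi$ is a homeomorphism with $\Lip(G^\tau)\le\Lip(A')(\Lip(P)+\tau)\Lip(\Psi)$, and $G^\tau_\#\nu\weakly G_\#\nu$ as $\tau\to0$.
If further $G_\#\alpha=\mu$ and $P$ is strict at $\Psi(z)$ for $\alpha$-a.e.~$z$, then ${(G^\tau)^{-1}}_\#\mu\weakly\alpha$.
\end{lemma}
\begin{proof}
Solving coordinate by coordinate shows that $P+\tau\,\id$ is bijective.
As it is continuous and proper, it is a homeomorphism.
The first limit holds since $G^\tau\to G$ pointwise.

Let $P$ be strict at $y$ and put $y^\tau=(P+\tau\,\id)^{-1}(P(y))$.
If $y^\tau_{<i}\to y_{<i}$, then for every $s>0$
\[
P_i(y^\tau_{<i},y_i\pm s)+\tau(y_i\pm s)\to P_i(y_{<i},y_i\pm s)\gtrless P_i(y),
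\]
so that $|y_i^\tau-y_i|<s$ for small $\tau$.
By induction, $y^\tau\to y$.
Thus $(G^\tau)^{-1}\circ G\to\id$ holds $\alpha$-a.e., which gives the second limit.
\end{proof}

Next, we replace $\nu$ by a measure that has many holes, is exponentially close to $\nu$ in discrepancy, and still has a Lipschitz transport to $U$.
For a lattice $\Gamma$, we denote by $\Gamma^*$ its dual and by $\lambda(\Gamma)$ the length of a shortest nonzero vector.

\begin{lemma}\label{lem:lattice}
Let $\Gamma=M\Z^k$, where $M$ is lower triangular with positive diagonal, let $\eta\in(0,\frac14]$ and put $h_i=hM_{ii}$.
For all small $h>0$, there are $u_1\in[\frac38h_1,\frac58h_1]$, a probability measure $\nu_h$ concentrated on
\[
E=u_1e_1+h\Gamma+\prod_{i=1}^k(-\eta h_i,\eta h_i)
\]
and a monotone triangular map $F_h\colon\R^k\to[0,1]^k$ such that
\begin{enumerate}[(i)]
\item ${F_h}_\#\nu_h=U$, $F_{h,1}(0)=q$, and $F_h$ is strict at every point of $E$;
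\item $\Lip(F_h)\le C$ and $\sup|F_h-F|\le Ch$;
\item $\DK(\nu_h,\nu)\le C_a\exp(-\pi a\lambda(\Gamma^*)/h)$ for every $0<a<\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $b(s)=(2\eta)^{-1}$ if $\dist(s,\Z)<\eta$ and $b(s)=0$ otherwise.
Let $n\colon\R\to\R$ be $2$-Lipschitz with $n(s)=m$ whenever $m\in\Z$ and $|s-m|\le\frac14$.
Starting from a constant $u_1$, define for $i\ge2$
\[
u_i(z_{<i})=h\sum_{l<i}M_{il}\,n\Bigl(\frac{z_l-u_l(z_{<l})}{h_l}\Bigr),
\qquad\text{and put}\quad
\varphi(z)=\prod_{i=1}^kb\Bigl(\frac{z_i-u_i(z_{<i})}{h_i}\Bigr).
\]
By induction, $\Lip(u_i)\le C$.
If $|z_l-u_l-h_lm_l|<\eta h_l$ with integers $m_l$ for all $l<i$, then $u_i=h\sum_{l<i}M_{il}m_l$.
Hence $\varphi=(2\eta)^{-k}1_E$, which is $h\Gamma$-periodic with mean one.
Now, set
\[
I_i(z_{<i},x)=\int_{-\infty}^xb\Bigl(\frac{s-u_i(z_{<i})}{h_i}\Bigr)p_i(s|z_{<i})\dx s,\qquad N_i=I_i(\cdot,\infty),
\]
and define $F_{h,i}=I_i/N_i$ and $\nu_h=\varphi\,\nu/\prod_iN_i$.
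Expanding $b$ in its Fourier series gives $N_i=1+O(e^{-c/h^2})$ uniformly.
The $F_{h,i}$ are the conditional distribution functions of $\nu_h$.
They are continuous, so ${F_h}_\#\nu_h=U$, and $F_h$ is strict on $E$.

For $x\le\infty$, we have
\[
\int_{-\infty}^xb\Bigl(\frac{s-u}{h_i}\Bigr)g_\sigma(s-m)\dx s=\int_{-\infty}^{x-u}b\Bigl(\frac s{h_i}\Bigr)g_\sigma(s+u-m)\dx s,
\]
and the right-hand side is Lipschitz in $(x,u)$ uniformly in $h$.
Thus $\Lip(F_h)\le C$.
Let $\beta$ be the odd, $1$-periodic primitive of $b-1$.
Integration by parts against $\beta$ gives $|F_h-F|\le Ch$.
Further, $\beta$ has mean zero and $\beta(s)=\frac12-s$ on $[\frac14,\frac34]$.
Therefore, a second integration by parts yields
\[
F_{h,1}(0)-q=h_1\beta(-u_1/h_1)p_1(0)+O(h^2)=\bigl(u_1-\tfrac12h_1\bigr)p_1(0)+O(h^2)
\]
uniformly in $u_1\in[\frac38h_1,\frac58h_1]$.
By continuity, some $u_1$ in this interval satisfies $F_{h,1}(0)=q$.

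Finally, $\varphi$ has a Fourier series $\sum_{y\in\Gamma^*}a_ye^{2\pi iy\cdot z/h}$ with $a_0=1$ and $|a_y|\le1$.
By \eqref{eq:osc},
\[
\|\varphi\nu-\nu\|_K\le C_a\sum_{y\in\Gamma^*\setminus\{0\}}e^{-\pi a|y|/h}\le C_ae^{-\pi a\lambda(\Gamma^*)/h}.
\]
Since $\nu_h-\varphi\nu$ has total variation $O(e^{-c/h^2})$, this implies (iii).
\end{proof}

Note that $|z_1|>h_1/8$ on $E$.
Moreover, (i) implies that
\begin{equation}\label{eq:split}
z\mapsto F_h(z)+1_{\{z_1>0\}}e_1\quad\text{pushes $\nu_h$ to $\mu_0$.}
\end{equation}

\section{Analyzing the Complete Training Objective}\label{sec:full}
\paragraph{The Critical Exponent}
Let $\mu$ be bimodal and put $\BB=\bigcup_{a>\rho/2}\BB_a$.
For $t\in(0,1)$, we define the hull
\[
S_t=\bigl\{x\in\R^k:|g(x)|\le\|g\|_S^{1-t}\text{ for all }g\in\BB\bigr\}.
\]
It consists of the points at which analytic continuation from $S$ loses at most the fraction $t$ of the correct digits.
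These sets are closed, contain $S$ and grow with $t$.
They are analogues of the sublevel sets of the relative extremal function \cite{Kli}, but we need no pluripotential theory.
Our exponent is the level at which the two modes become connected,
\[
\theta=\inf\bigl\{t\in(0,1):\text{a connected component of $S_t$ meets both $Q$ and $R$}\bigr\},
\]
where $\inf\emptyset=1$.

\begin{Proposition}\label{prop:theta}
\begin{enumerate}[(i)]
\item The sets $S_t$ are compact, and $\theta\ge\Delta^2/(\rho^2+\Delta^2)$.
\item If $S$ has an interior point, then $\theta<1$, and $\theta\to0$ as $\rho\to\infty$.
\item Let $J=J_1\cup J_2$ consist of two disjoint compact intervals of positive length with $Q\subset J_1\times\R^{k-1}$ and $R\subset J_2\times\R^{k-1}$.
Let $\omega_J$ be the harmonic measure in the strip $|\operatorname{Im}z|<\rho/2$.
Then $\theta\ge1-\min\omega_J$, where the minimum is taken over the gap between $J_1$ and $J_2$.
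Equality holds if $S\supset J\times\{x'\}$ for some $x'$.
\end{enumerate}
\end{Proposition}
\begin{proof}
(i) For $x\in S_t$ and $a>\rho/2$, the function $g(z)=\exp(-a^2-\sum_i(z_i-x_i)^2)$ lies in $\BB_a$.
With $d=\dist(x,S)$, it gives $t\ge d^2/(a^2+d^2)$, so $S_t$ is bounded.
A connected set that meets $Q$ and $R$ contains a point with $d\ge\Delta/2$.
Now let $a\to\rho/2$.

(ii) Let $S$ contain the closed ball of radius $r$ around $x_0$.
For unit vectors $e$, apply the two-constants theorem to $\zeta\mapsto g(x_0+\zeta e)$ on the strip $|\operatorname{Im}\zeta|<\rho/2$.
It shows that $S_t$ contains the closed ball of radius $\diam S$ around $x_0$ for $t=1-\min_{|s|\le\diam S}\omega_{[-r,r]}(s)<1$.
Let $u$ be the Green function of $\CC\setminus[-r,r]$ with pole at infinity.
For $\rho>2r$, the maximum principle gives $1-\omega_{[-r,r]}\le u/\min_{|\zeta|\ge\rho/2}u(\zeta)$.
Thus $t\to0$ as $\rho\to\infty$.

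(iii) Let $\omega^a_J$ be the harmonic measure in the strip $|\operatorname{Im}z|<a$, $a>\rho/2$.
It is the Green potential of a finite measure on $J$, of mass $m$, say \cite[Sec.~II.5]{ST}.
Approximate this measure weakly by $\frac mn\sum_{l\le n}\delta_{y_{l,n}}$ with $y_{l,n}\in J$, and put
\[
g_n(z)=\prod_{l\le n}\tanh\frac{\pi(z_1-y_{l,n})}{4a}\in\BB_a.
\]
Then $-\frac mn\log|g_n|$ is the Green potential of the discrete measure.
It converges to $\omega_J^a$ off $J$.
By lower semicontinuity of the Green function, the limit inferior of its minimum over $J$ is at least $1$.
Hence, $x\in S_t$ implies $\omega_J^a(x_1)\ge1-t$.
The maximum principle gives $\omega^a_J\le1-|\operatorname{Im}z|/a$ and thus $\omega_J^a\le\omega_J+1-\rho/(2a)$.
Letting $a\to\rho/2$, we get $\omega_J(x_1)\ge1-t$ on $S_t$.
A connected set that meets $Q$ and $R$ projects onto a superset of the gap, so the inequality follows.
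The converse is the two-constants theorem for $g(\cdot,x')$.
\end{proof}

\begin{Example}\label{ex:boxes}
Let $S=J\times[0,1]^{k-1}$ with $J=[-l,-\frac\Delta2]\cup[\frac\Delta2,l]$.
As $l\to\infty$, the function $\omega_J$ increases to the harmonic measure $\omega$ of two half-lines, uniformly on the gap.
The conformal map $\zeta=\tanh(\pi z/\rho)$ and a check of the boundary values give
\[
1-\omega(z)=\frac2\pi\operatorname{Re}\arctan\sqrt{\frac{\zeta_0^2-\zeta^2}{1-\zeta_0^2}},\qquad\zeta_0=\tanh\frac{\pi\Delta}{2\rho}.
\]
On the gap, this is maximal at $z=0$.
Consequently, $\theta$ decreases to
\[
\theta_*=\frac2\pi\arctan\sinh\frac{\pi\Delta}{2\rho}.
\]
By Proposition~\ref{prop:theta}(iii), we have $\theta\ge\theta_*$ whenever a slab of width $\Delta$ separates the modes, in particular for convex modes.
Note that $\theta_*\sim\Delta/\rho$ for narrow gaps, while $1-\theta_*\sim\frac4\pi e^{-\pi\Delta/(2\rho)}$ for wide ones.
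\end{Example}

\paragraph{Instability under the Backward Loss}
The lower bound requires neither a regular target nor an invertible generator.

\begin{theorem}\label{thm:lower}
Let $\mu$ be bimodal and $0<t<\theta$.
There are $c,\eps_0>0$ such that every Lipschitz map $G\colon\R^k\to\R^k$ with $\DK(G_\#\nu,\mu)\le\eps$, $0<\eps\le\eps_0$, satisfies
\[
\Lip(G)\ge c\,\eps^{-t}.
\]
The constants do not depend on the mixture weights $\pi_j$.
\end{theorem}
\begin{proof}
No connected subset of the compact set $S_t$ meets both $Q$ and $R$.
By the cut wire theorem \cite[Thm.~5.2]{Nad}, $S_t$ is therefore the union of disjoint compact sets $Q'\supset Q$ and $R'\supset R$.
With $d=\dist(Q',R')$, the wall
\[
\Sigma=\{x:d/3\le\dist(x,Q')\le2d/3\}
\]
is compact and disjoint from $S_t$.
Hence, for each $x\in\Sigma$ there are $g\in\BB$ and $s\in(0,1)$ with $\|g\|_S\le s$ and $|g(x)|>s^{1-t}$.
By compactness, finitely many pairs $(g_j,s_j)$ suffice for all $x\in\Sigma$, and these $g_j$ lie in a common $\BB_a$ with $a>\rho/2$.

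Let $n_j$ be the smallest integer with $s_j^{2n_j}\le\eps$, so that $s_j^{2n_j}>s_j^2\eps$, and put
\[
f(x)=e^{-|x|^2}\sum_j|g_j(x)|^{2n_j}.
\]
As $|g_j|^2$ is the restriction of $g_j(z)\overline{g_j(\bar z)}\in\BB_a$, property (H2) gives $\|f\|_\HH\le C$.
Further, $f\ge0$ everywhere, $f\le C\eps$ on $S$ and $f\ge c\,\eps^{1-t}$ on $\Sigma$.
For $\alpha=G_\#\nu$, we conclude
\[
c\,\eps^{1-t}\alpha(\Sigma)\le\int f\dx\alpha\le\int f\dx\mu+C\eps\le C\eps,
\qquad\text{i.e.,}\quad\alpha(\Sigma)\le C\eps^t.
\]

The function $\chi=[3\dist(\cdot,Q')/d-1]_0^1$ equals $0$ near $Q$ and $1$ near $R$.
Let $q_0=\min\{\mu(Q),\mu(R)\}>0$.
Since $\DK$ metrizes weak convergence, the sets $\{\chi=0\}$ and $\{\chi=1\}$ have $\alpha$-measure at least $q_0/2$ if $\eps_0$ is small.
Choose a ball $B$ with $\nu(B)\ge1-q_0/4$ for all weights $\pi_j$.
On $B$, we have $c\le p\le C$, again for all weights.
Applying \eqref{eq:poincare} to $\chi\circ G$ gives
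\[
c\le\Lip(G)\,|B\cap G^{-1}(\Sigma)|\le C\Lip(G)\,\alpha(\Sigma)\le C\Lip(G)\,\eps^t.\qedhere
\]
\end{proof}

\paragraph{A Construction that Hides the Bridge}
For the converse, we first transfer the estimate that defines $S_t$ to the slightly narrower tubes on which the elements of $\HH$ are bounded.

\begin{lemma}\label{lem:prop}
Let $\mu$ be regular, $t\in(\theta,1)$ and $\eta>0$.
There are a connected open set $W\supset S$ and a compact set $S'\subset\inte S$ such that all $f$ with $\|f\|_\HH\le1$ satisfy
\[
\|\nabla f\|_W\le C\|\nabla f\|_S^{1-t}\qquad\text{and}\qquad\|\nabla f\|_S^{1+\eta}\le C\|\nabla f\|_{S'}.
\]
\end{lemma}
\begin{proof}
Fix $t'\in(\theta,t)$ and $\omega<1$ with $\omega(1-t')\ge1-t$ and $\omega(1+\eta)\ge1$.
As a diffeomorphic image of two boxes, $S$ satisfies a uniform cone condition.
That is, there are $c_0>0$ and $l\in(0,\rho/4)$ such that each $y\in S$ admits a unit vector $e$ with $B_{c_0s}(y+se)\subset S$ for $0<s\le l$.
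Choose $r\in(0,l)$ with $1-\frac4\pi\arctan\sqrt{r/l}\ge\omega$, and put $r_1=c_0r/2$ and $S'=\{x:\dist(x,\R^k\setminus S)\ge r_1\}$.
If $|x-y|<r_1$, then $x+[r,l]e\subset S'$.
The two-constants theorem for $\zeta\mapsto g(x+\zeta e)$ on the disc of radius $l$ yields
\begin{equation}\label{eq:fat}
\|g\|_{S+B_{r_1}(0)}\le\|g\|_{S'}^\omega\qquad\text{for all }g\in\BB_{\rho/4}.
\end{equation}

Let $\mathcal C$ be the component of $S_{t'}$ that meets $Q$ and $R$.
It contains these connected sets.
Put $W=\mathcal C+B_{r_1/4}(0)$.
Choose $\vartheta\in(\frac12,1)$ with $(1-\vartheta)\max_{x\in\mathcal C}|x|\le r_1/4$, and then $a\in(\vartheta\rho/2,\rho/2)$.
Every point of $W$ has the form $\vartheta x+v$ with $x\in\mathcal C$ and $|v|\le r_1/2$, and then $\vartheta S+v\subset S+B_{r_1}(0)$.
For $g\in\BB_a$, the function $g(\vartheta\,\cdot+v)$ lies in $\BB_{a/\vartheta}\subset\BB$.
Therefore,
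\[
|g(\vartheta x+v)|\le\|g\|_{\vartheta S+v}^{1-t'}\le\|g\|_{S'}^{\omega(1-t')}\le\|g\|_S^{1-t}.
\]
By (H1), this estimate and \eqref{eq:fat} apply to $g=\partial_if/C$, which proves the claim.
\end{proof}

Now, we can show that Theorem~\ref{thm:lower} is sharp, even if the latent loss has to be small as well.
The holes of $\nu_h$ decouple the two losses: moving latent mass through the holes changes ${T^{-1}}_\#\nu$, but not $T_\#\mu$.

\begin{theorem}\label{thm:upper}
Let $\mu$ be regular.
Then $0<\theta<1$ and $\ell_x(\eps)=\eps^{-\theta+o(1)}$ as $\eps\to0$.
If $k\ge2$, then also $\ell(\eps)=\eps^{-\theta+o(1)}$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:theta}, Theorem~\ref{thm:lower} and $\ell\ge\ell_x$, only the upper bounds remain.
Fix $t\in(\theta,1)$ and $\eta\in(0,t)$.
For every large $\Lambda$, we construct a homeomorphism $T$ with
\begin{equation}\label{eq:goal}
\Lip(T^{-1})\le C\Lambda^{1+k\eta/t},\qquad L_x(T)\le C\Lambda^{-1/(t+\eta)},
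\end{equation}
and, if $k\ge2$, with $L_z(T)\le C\exp(-c\Lambda^{\eta/t})$.
Letting $\eta\to0$ and $t\to\theta$ then proves the theorem.

Take $W$ and $S'$ from Lemma~\ref{lem:prop} for the parameters $t$ and $\eta/3$.
Put $h=\Lambda^{-\eta/t}$, so that $1/\Lambda\le h/8$ for large $\Lambda$.
Apply Lemma~\ref{lem:lattice} with $\Gamma=\Z^k$ and box parameter $\frac14$.
Thus $E=u+h\Z^k+(-\frac h4,\frac h4)^k$ with $u=u_1e_1$.
Below, $f$ denotes a function with $\|f\|_\HH\le1$, and $s=\|\nabla f\|_S\le C$.

\emph{Step 1: Routing the bridge through $W$.}
Let $\Pi=[0,2]\times[0,1]^{k-1}$ and $W_0=A^{-1}(W)$.
We claim that there is a Lipschitz diffeomorphism $\Phi$ of $\R^k$ with $\Phi=\id$ on $Q_0\cup R_0$ and $\Phi(\Pi)\subset W_0$.
For $k=1$, the identity works since $W_0$ is an interval.
For $k\ge2$, let $\Phi_1$ be a homothety that maps $\Pi$ into $W_0$.
The boxes $\Phi_1(Q_0)$ and $\Phi_1(R_0)$ can be moved to $Q_0$ and $R_0$ through disjoint homothetic copies in $W_0$.
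Indeed, the space of pairs of distinct points in $W_0$ is path connected, so we can shrink both boxes, move their centers and expand them again.
By isotopy extension, there is a compactly supported diffeomorphism $\Phi_2$ of $W_0$ with $\Phi_2\circ\Phi_1=\id$ on $Q_0\cup R_0$.
We take $\Phi=\Phi_2\circ\Phi_1$.

\emph{Step 2: A first generator.}
Define
\[
G_0(z)=A\bigl(F(z)+1_{\{z_1>0\}}e_1\bigr),\qquad P(z)=F_h(z)+[\Lambda z_1]_0^1\,e_1,\qquad G_1=A\circ\Phi\circ P.
\]
The discontinuous map $G_0$ is a diffeomorphism from $\{z_1\ne0\}$ onto $\inte S$, and ${G_0}_\#\nu=\mu$.
Further, $\Lip(P)\le C\Lambda$, $P$ is strict on $E$, and ${G_1}_\#\nu_h=\mu$ by \eqref{eq:split}.

For $z_1\notin[0,1/\Lambda]$, the points $P(z)$ and $F(z)+1_{\{z_1>0\}}e_1$ lie in the same box $Q_0$ or $R_0$ and have distance at most $Ch$.
Hence,
\begin{equation}\label{eq:offslab}
|f(G_1(z))-f(G_0(z))|\le Chs\qquad\text{for }z_1\notin[0,1/\Lambda].
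\end{equation}
The remaining slab has $\nu$-measure at most $C/\Lambda$.
There, both points lie in the convex set $\Pi$, which $A\circ\Phi$ maps into $W$, so the difference is at most $C\|\nabla f\|_W$.
With Lemma~\ref{lem:prop}, we obtain
\begin{equation}\label{eq:base}
\Bigl|\int f\circ G_1\dx\nu-\int f\dx\mu\Bigr|\le C\bigl(hs+s^{1-t}/\Lambda\bigr).
\end{equation}

\emph{Step 3: Moving mass through the holes.}
Fix $\psi\in C_c^\infty(\{z_1\neq0\})$ with $\psi=1$ on $G_0^{-1}(S')$, and put $Z=\supp\psi$.
Let $\VV$ be the convex set of smooth vector fields $V$ with support in $Z$ and $\|V\|_{C^2}\le1$.
Let $\chi$ be a smooth $1$-periodic function with mean one that vanishes on $[-\frac14,\frac14]$.
If $k\ge2$, choose for each $i$ an index $i'\ne i$ and put $\chi_i(z)=\chi((z_{i'}-u_{i'})/h)$.
Then $\chi_i$ vanishes on $E$ and does not depend on $z_i$.
If $k=1$, put $\chi_1=1$.

To $V\in\VV$ we assign the field $v$ with $v_i=c_1\chi_iV_i$.
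Since $\partial_iv_i=c_1\chi_i\partial_iV_i$, we can fix $c_1>0$, independently of $h$ and $V$, such that
\[
p^{(i)}\coloneqq p+\sum_{l\le i}\partial_lv_l\ge p/2,\qquad i=0,\dots,k.
\]
The densities $p^{(i-1)}$ and $p^{(i)}$ have equal integrals over each line parallel to $e_i$.
Let $\Theta_i$ be the diffeomorphism that rearranges $p^{(i-1)}$ monotonically into $p^{(i)}$ along these lines.
It replaces $z_i$ by the solution $y$ of
\[
\int_{z_i}^yp^{(i)}(z_1,\dots,z_{i-1},x,z_{i+1},\dots,z_k)\dx x=-v_i(z).
\]
In particular, it fixes all zeros of $v_i$, and hence maps a fixed cube containing $Z$ onto itself.
On this cube, $p^{(i)}\ge c$ and $|\nabla p^{(i)}|+|\nabla v_i|\le C/h$.
Implicit differentiation gives $\Lip(\Theta_i)\le C/h$.
Thus $\Theta=\Theta_k\circ\dots\circ\Theta_1$ satisfies
\begin{equation}\label{eq:Theta}
\Theta_\#\nu=(p+\dive v)\dx z,\qquad\Lip(\Theta)\le Ch^{-k},\qquad\Theta=\id\text{ on $E$ if }k\ge2.
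\end{equation}
The error $\alpha_V=(G_1\circ\Theta)_\#\nu-\mu$ therefore depends affinely on $V$.

\emph{Step 4: The effect on one test function.}
For large $\Lambda$, the set $Z$ misses the slab.
By \eqref{eq:offslab},
\[
\int(f\circ G_1)\dive v\dx z=c_1\sum_i\int(f\circ G_0)\,\chi_i\,\partial_iV_i\dx z+O(hs).
\]
Replacing $\chi_i$ by $1$ costs another $O(hs)$.
To see this, note that $(\chi_i-1)\partial_iV_i$ has integral zero over each half-space $\{\pm z_1>0\}$.
So we may subtract a constant from $f\circ G_0$ on each of them, after which this function and its gradient are $O(s)$ on $Z$.
Then we integrate by parts in $z_{i'}$, using that $\chi_i-1$ has a primitive of size $O(h)$.
Together with \eqref{eq:base}, we get
\begin{equation}\label{eq:onetest}
\int f\dx\alpha_V\le C\bigl(hs+s^{1-t}/\Lambda\bigr)-c_1\int\nabla(f\circ G_0)\cdot V\dx z.
\end{equation}

By (H1), every Sobolev norm of $Y=\psi\nabla(f\circ G_0)$ is bounded by a constant.
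Fix $m>2+k/2$.
Sobolev embedding and interpolation between $H^{-m}$ and a space of sufficiently high order give $\|Y\|_\infty^{1+\eta/3}\le C\|Y\|_{H^{-m}}$.
Moreover, $\|\nabla f\|_{S'}\le C\|Y\|_\infty$ and $(1+\eta/3)^2\le1+\eta$.
Using Lemma~\ref{lem:prop} and then the embedding $H^m\subset C^2$, we arrive at
\begin{equation}\label{eq:control}
s^{1+\eta}\le C\|Y\|_{H^{-m}}\le C\sup_{V\in\VV}\int\nabla(f\circ G_0)\cdot V\dx z.
\end{equation}

\emph{Step 5: Duality.}
Let $D=\inf_{V\in\VV}\|\alpha_V\|_K$ and suppose that $D>0$.
The $\alpha_V$ form a convex set of functionals on the Hilbert space $\HH$.
By the projection theorem, there is a unit vector $f\in\HH$ with $\int f\dx\alpha_V\ge D$ for all $V\in\VV$.
For this $f$, \eqref{eq:onetest} and \eqref{eq:control} imply
\[
0<D\le C\bigl(hs+s^{1-t}/\Lambda\bigr)-c\,s^{1+\eta}.
\]
Positivity forces $s^\eta\le Ch$ or $s^{t+\eta}\le C/\Lambda$.
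Since $h^{1/\eta}=\Lambda^{-1/t}$, both cases give $s\le C\Lambda^{-1/(t+\eta)}$.
Consequently,
\[
D\le C\bigl(\Lambda^{-1/(t+\eta)}+\Lambda^{-(1+\eta)/(t+\eta)}\bigr)\le C\Lambda^{-1/(t+\eta)}.
\]
Whether or not $D>0$, there is thus some $V\in\VV$ with $\|\alpha_V\|_K\le C\Lambda^{-1/(t+\eta)}$.

For this $V$, apply Lemma~\ref{lem:closure} to $G=(A\circ\Phi)\circ P\circ\Theta$.
For small $\tau$, the homeomorphism $T=(G^\tau)^{-1}$ satisfies \eqref{eq:goal}.
If $k\ge2$, then $G_\#\nu_h=\mu$ by \eqref{eq:Theta}, and $P$ is strict on $\Theta(E)=E$.
Hence, $L_z(T)$ tends to $\DK(\nu_h,\nu)\le Ce^{-c/h}$ as $\tau\to0$.
\end{proof}

For the Gaussian kernel, it follows that no power law holds for any regular target.

\begin{corollary}
Let $\mu$ be regular and let $K$ be a Gaussian kernel.
Then $\ell_x(\eps)\le\eps^{-o(1)}$, and also $\ell(\eps)\le\eps^{-o(1)}$ if $k\ge2$.
\end{corollary}
\begin{proof}
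For every $\rho$, the Gaussian discrepancy is bounded by a multiple of the discrepancy with $\kappa(\xi)=e^{-\rho|\xi|}$.
Now use Theorem~\ref{thm:upper} and Proposition~\ref{prop:theta}(ii).
\end{proof}

\begin{Remark}
The proof of Theorem~\ref{thm:lower} does not use that the latent and the data dimension agree.
In an inverse problem, it therefore applies to the sampler $G=T^{-1}(y,\cdot)$ for every measurement $y$ with bimodal posterior, whichever mixture weights are learned for $y$.
The constant $c$ does depend on the means and the variance of the mixture.
Thus, well separated latent components can postpone the explosion, as observed in \cite{HN}, but no fixed mixture changes its exponent.
\end{Remark}

\section{Analyzing the Latent Loss Alone}\label{sec:latent}
\paragraph{Gaps in the Latent Space}
The following result is the counterpart of \cite[Prop.~1]{HN} for discrepancies.
Let $j_k$ be the first positive zero of the Bessel function $J_{k/2-1}$, so that $j_k^2$ is the first Dirichlet eigenvalue of the unit ball in $\R^k$.

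\begin{theorem}\label{thm:gap}
Let $q_0\in(0,\frac12]$ and $w_0>2\rho j_k$.
There are $C_*,\eps_0>0$ such that the following holds for $0<\eps\le\eps_0$ and $0\le\delta\le\eps_0$.
Let $\mu$ be any probability measure on $\R^m$, and let $Q,R$ be Borel sets with $\mu(Q),\mu(R)\ge q_0$ and $\mu(Q\cup R)\ge1-\delta$.
Then every measurable $T\colon\R^m\to\R^k$ with $\DK(T_\#\mu,\nu)\le\eps$ satisfies
\[
\dist\bigl(T(Q),T(R)\bigr)\le\max\Bigl\{\frac{w_0}{\log(1/\eps)},\,C_*\delta\Bigr\}.
\]
\end{theorem}
\begin{proof}
Choose $2j_k<r<r'$ and $a>\rho$ with $ar'<w_0$.
The ball of radius $\frac12$ has first eigenvalue $(2j_k)^2<r^2$.
Hence, there is a real, even $\hat g\in C_c^\infty(B_{1/2}(0))$ with $\int|\nabla\hat g|^2<r^2\int\hat g^2$.
By Plancherel's theorem, a positive multiple $\psi$ of $(r^2-|x|^2)g(x)^2$ has integral one.
It is a Schwartz function with spectrum in the unit ball, and $\psi\le0$ outside $B_r(0)$.
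Let $\phi\ge1_{B_r(0)}$ be another Schwartz function with spectrum in the unit ball.

Denote the asserted bound by $w$, and put $s=w/(2r')$, $\alpha=T_\#\mu$ and $\psi_s=s^{-k}\psi(\cdot/s)$.
By \eqref{eq:kernel}, all translates of $\psi_s$ have $\HH$-norm at most $Ce^{a/(2s)}\le C\eps^{-ar'/w_0}$.
Therefore,
\[
\sup|\psi_s*\alpha-\psi_s*\nu|\le C\eps^{1-ar'/w_0},
\]
and the same holds for $\phi$.
Moreover, $\psi_s*\nu\to p$ uniformly as $s\to0$.
Fix an open ball $B$ with $\nu(B)>1-q_0/4$.
If $\eps$ and $s$ are small, we thus have
\begin{equation}\label{eq:local}
\alpha(B)\ge1-q_0/2,\qquad\psi_s*\alpha\ge c\ \text{ on }B,\qquad\alpha(B_{rs}(x))\le Cs^k\ \text{ for all }x.
\end{equation}

Let $E_1,E_2$ be the closures of $T(Q),T(R)$ and assume that $\dist(E_1,E_2)>w=2r's$.
Put $N_i=\{x\in B:\dist(x,E_i)\le rs\}$.
By \eqref{eq:local} and Fubini's theorem,
\[
Cs^k|N_i|\ge\int_{N_i}\alpha(B_{rs}(x))\dx x\ge\int_{E_i\cap B}|B_{rs}(y)\cap B|\dx\alpha(y)\ge cs^k,
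\]
so that $|N_i|\ge c$.
The function $[(\dist(\cdot,E_1)-rs)/(2(r'-r)s)]_0^1$ equals $0$ on $N_1$ and $1$ on $N_2$.
By \eqref{eq:poincare}, the set $\Sigma=B\setminus(N_1\cup N_2)$ has volume at least $cs$.
Since $\psi_s(x-y)\le0$ for $x\in\Sigma$ and $y\in E_1\cup E_2$, we get
\[
cs\le\int_\Sigma\psi_s*\alpha\dx x\le\|\psi\|_{L^1}\,\alpha\bigl(\R^k\setminus(E_1\cup E_2)\bigr)\le\|\psi\|_{L^1}\delta\le\frac{2r'\|\psi\|_{L^1}}{C_*}\,s.
\]
Here, $c$ does not depend on $C_*$.
We reach a contradiction by first choosing $C_*$ large and then $\eps_0$ so small that \eqref{eq:local} holds.
\end{proof}

\paragraph{A Matching Construction}
In the latent space, we may separate the two modes by any surface that avoids the set $E$ from Lemma~\ref{lem:lattice}.
The width of the gap is then governed by $\lambda(\Gamma)$ and the loss by $\lambda(\Gamma^*)$.
This leads to the Berg\'e--Martinet constant $\gamma_k'=\sup_\Gamma\lambda(\Gamma)\lambda(\Gamma^*)$, see \cite{BM}.

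\begin{theorem}\label{thm:lattice}
For every regular target $\mu=A_\#\mu_0$, it holds
\[
\frac{\Delta}{2\rho j_k}\le\liminf_{\eps\to0}\frac{\ell_z(\eps)}{\log(1/\eps)}\le\limsup_{\eps\to0}\frac{\ell_z(\eps)}{\log(1/\eps)}\le\frac{\Lip(A)}{\pi\rho\gamma_k'}.
\]
The lower bound holds for every bimodal target.
\end{theorem}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:gap} with $\delta=0$ and $\Delta\le\Lip(T^{-1})\dist(T(Q),T(R))$.

After an orthogonal transformation, any lattice $\Gamma$ has the form required in Lemma~\ref{lem:lattice}.
Apply this lemma with small $\eta$, and put $E_\pm=E\cap\{\pm z_1>0\}$.
Each box of $E$ lies in one of these sets, so
\[
\dist(E_-,E_+)\ge w\coloneqq h\bigl(\lambda(\Gamma)-C_0\eta\bigr),\qquad C_0=2\Bigl(\sum_iM_{ii}^2\Bigr)^{1/2}.
\]
Let $\zeta(z)=[\dist(z,E_--[0,\infty)e_1)/w]_0^1$.
This function is nondecreasing in $z_1$ and vanishes on $E_-$.
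It equals $1$ on $E_+$, because moving a point of $E_-$ in direction $-e_1$ increases its distance to every point of $E_+$.
Define
\[
\Psi(z)=z+\sqrt h\,\zeta(z)e_1,\qquad r(y)=\bigl[y_1/\sqrt h\bigr]_0^1,\qquad P(y)=F_h\bigl(y-\sqrt h\,r(y)e_1\bigr)+r(y)e_1.
\]
Then $\Psi$ is a homeomorphism, and $P$ is monotone triangular and strict on $\Psi(E)$.
On $E$, we have $P\circ\Psi=F_h+1_{\{z_1>0\}}e_1$.
By \eqref{eq:split}, the map $A\circ P\circ\Psi$ pushes $\nu_h$ to $\mu$.
Moreover,
\[
\Lip(P)\Lip(\Psi)\le\bigl(C+h^{-1/2}\bigr)\bigl(1+h^{1/2}/w\bigr)=\frac{1+o(1)}w\qquad\text{as }h\to0.
\]
For $a<\rho$, choose $h$ such that the bound in Lemma~\ref{lem:lattice}(iii) equals $\eps/2$.
Then Lemma~\ref{lem:closure} yields
\[
\ell_z(\eps)\le\frac{(1+o(1))\Lip(A)\log(1/\eps)}{\pi a\lambda(\Gamma^*)(\lambda(\Gamma)-C_0\eta)}.
\]
Let $a\to\rho$ and $\eta\to0$, and optimize over $\Gamma$.
\end{proof}

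\begin{corollary}\label{cor:dim}
\begin{enumerate}[(i)]
\item Let $A=\Delta\cdot\id$. If $k=1$, then $\ell_z(\eps)\sim\frac{\Delta}{\pi\rho}\log(1/\eps)$. For every $k$,
\[
\frac1\pi-o(1)\le\frac{k\rho\,\ell_z(\eps)}{\Delta\log(1/\eps)}\le2e+o(1)\qquad\text{as }\eps\to0.
\]
\item For every regular target, there is $c>0$ such that for all large $\Lambda$ some homeomorphism $T$ satisfies $\Lip(T^{-1})\le\Lambda$ and $L_x(T)>e^{c\Lambda}L_z(T)$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) We have $j_1=\pi/2$ and $\gamma_1'=1$.
Comparing the unit ball with an inscribed cube gives $j_k\le\pi k/2$.
For $k\ge2$, Siegel's theorem \cite{Sie} states that a random lattice of covolume one has on average $v$ nonzero points in a centered ball of volume $v$.
These points come in pairs, and the dual lattice has the same distribution.
So for $v<1$, some lattice and its dual both have no nonzero point in the ball.
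This gives the well-known bound $\gamma_k'\ge|B_1(0)|^{-2/k}\ge k/(2\pi e)$.

(ii) Theorem~\ref{thm:lattice} provides $T$ with $\Lip(T^{-1})\le\Lambda$ and $L_z(T)\le e^{-2c\Lambda}$.
By Theorem~\ref{thm:lower}, $L_x(T)$ is at least a fixed negative power of $\Lambda$.
\end{proof}

Like \cite[Cor.~1]{HN}, our problem places no restriction on $\Lip(T)$, and the above constructions do not control it.
The last example shows that logarithmic growth also occurs with a stable forward map.

\begin{Example}
Let $\nu=\mathcal N(0,I_k)$ and let $\mu$ be its image under $z\mapsto z+\frac\Delta2\operatorname{sign}(z_1)e_1$.
Take an even Schwartz function $\psi$ on $\R$ with $\hat\psi=1$ on $[-1,1]$, and $J=[-w,w]$ with $2w\|\psi\|_\infty=\frac14$.
A Neumann series gives an even function $u$ supported in $J$ with $u-\psi*u=1$ on $J$ and $\|u\|_\infty\le\frac43$.
Then $b=1-u+\psi*u$ vanishes on $J$ and takes values in $[\frac23,\frac43]$ elsewhere.
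The Fourier transform of $b-1$ is bounded and vanishes on $[-1,1]$.
By \eqref{eq:osc}, the normalization $\alpha_h$ of $b(z_1/h)\nu$ satisfies $\DK(\alpha_h,\nu)\le Ce^{-c/h}$.

Let $T$ act on the first coordinate as the monotone rearrangement from $\mu$ to $\alpha_h$, extended affinely across the gap.
On the gap, its slope is $2wh/\Delta$.
Elsewhere, the slope is comparable to $I(s)/I(s')$, where $I$ is the Gaussian isoperimetric profile and $s,s'\le\frac12$ are Gaussian tail probabilities that differ at most by a factor $2$.
Since $I$ is concave and increasing on $[0,\frac12]$ with $I(0)=0$, this ratio lies in $[\frac12,2]$.
Consequently, $L_z(T)\le\eps$ can be achieved with $\Lip(T)\le C$ and $\Lip(T^{-1})\le C\log(1/\eps)$.
\end{Example}

\section{Conclusions}\label{sec:concl}
We determined how fast the inverse of an INN must become unstable when the fit is measured by the discrepancies used in training.
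With the latent loss alone, an exponentially small error is compatible with a bridge of polynomially small mass between the modes.
The backward loss does detect this bridge, at the rate given by $\theta$.
For convex modes, this exponent is close to one once the smallest scale of the kernel is well below the gap.

Some questions are left open.
For $k=1$, there is no room to move mass around the set $E$, and Theorem~\ref{thm:upper} covers only $\ell_x$ and not $\ell$.
For $k\ge2$, we do not know the exact constant in Corollary~\ref{cor:dim}(i).
Finally, our upper bounds concern general homeomorphisms and exact losses.
It would be interesting to know how large a coupling network has to be to attain them, and how the exponent changes if $\Lip(T)$ is restricted as well.

\end{document}
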